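\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{MLPs at the EOC: A Short Proof of the Spectral Bounds for the NTK}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Terj\'ek and Gonz\'alez-S\'anchez on the eigenvalues and the condition number of the Neural Tangent Kernel (NTK) of an infinitely wide $l$-layer Multilayer Perceptron (MLP) with activation $\phi(t) = at + b|t|$ at the Edge Of Chaos (EOC). As a function of the cosine of its inputs, the kernel is a power series with nonnegative coefficients. A crude estimate of its values therefore bounds its derivatives uniformly in depth, and a single Taylor expansion compares the NTK matrix to a rank one perturbation of a diagonal matrix. No matrix has to be followed through the layers. The argument also removes the error terms that grow with depth and makes the dependence on the dataset explicit.
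\end{abstract}

\section{Introduction}\label{introduction}

The NTK of a neural network records the inner products of its parameter gradients at pairs of inputs. \citet{Jacot2018} proved that for a randomly initialized MLP it has a deterministic infinite width limit, which governs training by gradient flow. With the square loss, the speed of training is then read off from the eigenvalues of the matrix $K$ that this limit induces on the $n$ training inputs.

How these eigenvalues behave for large depth $l$ depends on the initialization, the critical case being the EOC of \citet{Poole2016} and \citet{Schoenholz2017}. There, \citet{Hayou2019} found the rate at which the activations of two inputs align, \citet{Hayou2022} showed that the normalized kernel converges at rate $l^{-1}\log l$, and \citet{Xiao2020} derived the leading behavior of the spectrum. For $\phi(t) = at + b|t|$, \citet[Theorem~18]{TGS2025} gave quantitative bounds for the eigenvalues and the condition number of $K$ in terms of $l$, $n$ and $\Delta_\phi = \frac{b^2}{a^2+b^2}$. Theirs is the only proof of these bounds that we know of. It computes the full series expansion of the map propagating inverse cosine distances, proves that this map is convex, estimates its iterates by digamma sums and compares them to the kernel by two inductions. Its longest step then controls the spectrum of a distance matrix at every layer, using truncated matrices, a majorization inequality, Jensen's inequality and the Perron--Frobenius theorem.

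Our aim is to reach the same theorem with much less work. We write the kernel as a power series $u_l$ with nonnegative coefficients in Proposition~\ref{prop:series}, and show in Proposition~\ref{prop:values} that $u_l(\rho)$ equals $\frac14 l + \frac38 \log l$ up to an error of order $\Delta_\phi^{-1}$ for each $\rho \in [0,1)$. The main observation, Proposition~\ref{prop:derivatives}, is that using this at just two points bounds $u_l'$ and $u_l''$ independently of $l$, at negative cosines as well. The whole analysis of distance matrices is then replaced by the Taylor expansion in Proposition~\ref{prop:matrix}, and Theorem~\ref{thm:spectrum} follows from Weyl's inequality.

Several ingredients are borrowed. Comparing the kernel to an inverse cosine distance, and finishing with a rank one perturbation, both follow \citet{TGS2025}, although we use none of their results. Absorbing a $1/t$ term of a recursion into a logarithm is classical in iteration theory \citep[Chapter~8]{deBruijn1958}. The nonnegativity of the coefficients goes back to \citet{Schoenberg1942} and \citet{Daniely2016}, and was applied to NTK spectra by \citet{Agarwal2021} and \citet{Murray2023}. Expanding a kernel matrix entry by entry is the method of \citet{ElKaroui2010}.

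After summarizing the results in \S~\ref{contributions}, we collect notation and standard facts in \S~\ref{preliminaries}. The proof occupies \S~\ref{limiting_ntk}, and \S~\ref{limitations} describes what it leaves open.

\subsection{Contributions}\label{contributions}
We provide
\begin{itemize}
\item bounds for the first two derivatives of the limiting NTK that do not depend on depth,
\item a short, self-contained proof of \citet[Theorem~18]{TGS2025} with fewer error terms and
\item an explicit description of how its constants depend on the dataset.
\end{itemize}

\section{Preliminaries}\label{preliminaries}

We write $f = O(g)$ if $|f| \leq Cg$ for an absolute constant $C$ and all admissible values of the variables, and $f = O_r(g)$ if $C$ may depend on $r$ but on nothing else. The symbols $\Id_n$, $J_n$ and $\one_n$ stand for the identity matrix, the all-ones matrix and the all-ones vector, $\boxtimes$ for the Kronecker product and $\Vert\cdot\Vert$ for the Euclidean or the operator norm. A symmetric $n \times n$ matrix $A$ has eigenvalues $\lambda_1(A) \geq \dots \geq \lambda_n(A)$, and if it is positive definite, then $\kappa(A) = \lambda_1(A)/\lambda_n(A)$.

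We need the following textbook facts \citep{HornJohnson2013}. For symmetric $A$ and $E$, the norm $\Vert E \Vert$ is at most the largest absolute row sum of $E$, and $|\lambda_i(A+E) - \lambda_i(A)| \leq \Vert E \Vert$ (Weyl's inequality). Entrywise products of positive semidefinite matrices are positive semidefinite (Schur's product theorem). If $A$ is positive semidefinite and $D$ is diagonal with diagonal entries in $[\underline{\tau},\overline{\tau}] \subset (0,\infty)$, then
\begin{equation}\label{eq:scaling}
\underline{\tau}^2 \lambda_i(A) \leq \lambda_i(DAD) \leq \overline{\tau}^2 \lambda_i(A),
\end{equation}
because $DAD$ has the same eigenvalues as $A^{1/2} D^2 A^{1/2}$.

Finally, jointly Gaussian standard normal variables $g_1,g_2$ with correlation $\rho$ satisfy the classical identities \citep[see, e.g.,][]{ChoSaul2009}
\begin{equation}\label{eq:gaussian}
\E \sgn(g_1)\sgn(g_2) = \frac{2}{\pi}\arcsin\rho,
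\qquad
\E |g_1||g_2| = \frac{2}{\pi}\left( \rho\arcsin\rho + \sqrt{1-\rho^2} \right).
\end{equation}

\section{Infinite Width NTK at the EOC}\label{limiting_ntk}

Fix $a \in \R$ and $b \neq 0$, and let $\phi(t) = at + b|t|$, $\phi'(t) = a + b\sgn(t)$ and $\Delta_\phi = \frac{b^2}{a^2+b^2} \in (0,1]$. The EOC corresponds to the weight variance $\sigma^2 = (a^2+b^2)^{-1}$.

\begin{definition}[Limiting NTK]~\\
For $x_1,x_2 \in \R^{m_0}$, let $X_1(x_1,x_2) = \langle x_1,x_2 \rangle$. Given $X_k$, take a centered Gaussian pair $(g_1,g_2)$ with $\E g_i g_j = X_k(x_i,x_j)$ and set
\[
X_{k+1}(x_1,x_2) = \sigma^2\, \E \phi(g_1)\phi(g_2), \qquad X'_{k+1}(x_1,x_2) = \sigma^2\, \E \phi'(g_1)\phi'(g_2).
\]
The limiting NTK with $l \geq 1$ layers and $m_l$ outputs is
\[
K(x_1,x_2) = \left( \sum_{k=1}^l X_k(x_1,x_2) \prod_{j=k+1}^l X'_j(x_1,x_2) \right) \Id_{m_l}.
\]
\end{definition}

The first step is the usual reduction to a function of one variable.

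\begin{proposition}[The NTK as a power series]\label{prop:series}~\\
For $\rho \in [-1,1]$, let $\varrho(\rho) = (1-\Delta_\phi)\rho + \Delta_\phi \frac{2}{\pi}( \rho\arcsin\rho + \sqrt{1-\rho^2} )$, and define functions $\rho_k$ and $u_k$ of $\rho$ by
\begin{equation}\label{eq:recursion}
\rho_1 = u_1 = \rho, \qquad \rho_{k+1} = \varrho(\rho_k), \qquad u_{k+1} = \varrho'(\rho_k) u_k + \rho_{k+1}.
\end{equation}
If $x_1,x_2 \neq 0$ have cosine $\rho$, then $K(x_1,x_2) = \Vert x_1 \Vert \Vert x_2 \Vert u_l(\rho) \Id_{m_l}$. On $[-1,1]$, the functions $\varrho$, $\varrho'$ and $u_l$ are sums of power series with nonnegative coefficients, with $\varrho(1) = \varrho'(1) = 1$ and $u_l(1) = l$.
\end{proposition}
\begin{proof}
Take $g_1,g_2$ as in \eqref{eq:gaussian}. The terms containing $ab$ in $\phi(g_1)\phi(g_2)$ and $\phi'(g_1)\phi'(g_2)$ are odd in $(g_1,g_2)$, so they have mean zero. Hence
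\[
\sigma^2\, \E \phi(g_1)\phi(g_2) = \varrho(\rho), \qquad
\sigma^2\, \E \phi'(g_1)\phi'(g_2) = 1 - \Delta_\phi + \Delta_\phi \frac{2}{\pi}\arcsin\rho = \varrho'(\rho),
\]
and both equal $1$ at $\rho = 1$. As $\phi$ is positively homogeneous, induction gives $X_k(x_1,x_2) = \Vert x_1 \Vert \Vert x_2 \Vert \rho_k$ and $X'_{k+1}(x_1,x_2) = \varrho'(\rho_k)$. Unrolling \eqref{eq:recursion} yields the formula for $K$ and $u_l(1) = l$. The series of $\arcsin$ has nonnegative coefficients and converges on $[-1,1]$. This property passes to $\varrho'$, then to $\varrho$ since $\varrho(0) > 0$, and then to $u_l$, since it is preserved by sums, products and substitution of $\varrho$.
\end{proof}

The next estimate is the only one in which we follow the layers. We need it only for nonnegative cosines, where $\varrho'$ does not change sign.

\begin{proposition}[Values of the NTK]\label{prop:values}~\\
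For all $\rho \in [0,1)$ and $l \geq 1$, we have
\[
u_l(\rho) = \frac14 l + \frac38 \log l + O\left( \Delta_\phi^{-1} (1-\rho)^{-\frac12} \right).
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:series}, we have $\rho_k \in [0,1)$ and $\varrho'(\rho_k) \geq 0$ for all $k$. Put
\[
\gamma = \frac{4\Delta_\phi}{3\pi}, \qquad y_k = \sqrt{\frac{1-\rho_k}{2}} \leq \frac{1}{\sqrt2}, \qquad t_k = \frac{1}{\gamma y_k},
\]
so that $t_k \geq \gamma^{-1} > 2$ and $t_k^{-1} \leq y_k$. It suffices to show that $t_l = l + \frac32 \log l + O(t_1)$ and $u_l = \frac14 t_l + O(t_1)$.

For $v \in [0,1]$ we have $\varrho'(1-2v^2) = 1 - 3\gamma\arcsin v$. Integrating against $2v\,dv$ over $[0,y_k]$ gives
\[
y_{k+1}^2 = y_k^2 (1-q_k) \quad \text{with} \quad q_k = \frac{6\gamma}{y_k^2} \int_0^{y_k} v \arcsin v \, dv = \frac{2}{t_k}\left( 1 + O(y_k^2) \right).
\]
Moreover, $v \leq \arcsin v \leq \frac{\pi}{2} v$ shows that $2/t_k \leq q_k \leq \pi\gamma y_k < 0.95$. We may therefore expand $t_{k+1}/t_k = (1-q_k)^{-1/2}$ and its logarithm in $q_k$ with absolute constants, obtaining
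\begin{equation}\label{eq:step}
t_{k+1} = t_k + 1 + \frac{3}{2t_k} + O(y_k^2), \qquad \log\frac{t_{k+1}}{t_k} = \frac{1}{t_k} + O(y_k^2).
\end{equation}
Thus each layer increases $t_k - \frac32 \log t_k$ by $1 + O(y_k^2)$. Since $(1-q)^{-1/2} \geq 1 + \frac{q}{2}$, we also have $t_{k+1} \geq t_k + 1$. It follows that $\sum_k y_k^2 \leq \gamma^{-2}(t_1^{-2} + t_1^{-1}) \leq 2\gamma^{-1}$ and, with \eqref{eq:step}, that $l \leq t_l = O(t_1 l)$. Summing over the layers gives
\begin{equation}\label{eq:t}
t_l = t_1 + l + \frac32 \log\frac{t_l}{t_1} + O(\gamma^{-1}) = t_1 + l + \frac32 \log l + O(\gamma^{-1} + \log t_1),
\end{equation}
which implies the first claim.

For the second, let $e_k = u_k - \frac14 t_k$. We have $t_k \varrho'(\rho_k) = t_k - 3 + O(y_k)$, $\rho_{k+1} = 1 + O(y_k)$ and $t_{k+1} = t_k + 1 + O(y_k)$, so by \eqref{eq:recursion}
\[
e_{k+1} - \varrho'(\rho_k) e_k = \frac{t_k - 3}{4} + 1 - \frac{t_k + 1}{4} + O(y_k) = O(y_k).
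\]
As $0 \leq \varrho'(\rho_k) \leq 1 - 3/t_k$, there is an $M = O(\gamma^{-1})$, independent of $k$, such that
\begin{equation}\label{eq:contraction}
|e_{k+1}| \leq \left( 1 - \frac{3}{t_k} \right) |e_k| + \frac{3}{t_k} M.
\end{equation}
The right side is a convex combination of $|e_k|$ and $M$. Hence $|e_l| \leq \max\{|e_1|,M\} = O(t_1)$.
\end{proof}

The terms that grow with $l$ are the same for every $\rho$, so they cancel in differences. For a series with nonnegative coefficients, a single difference controls the derivatives.

\begin{proposition}[Derivatives of the NTK]\label{prop:derivatives}~\\
For all $|\rho| \leq r < 1$ and $l \geq 1$, we have
\[
|u_l'(\rho)| + |u_l''(\rho)| = O_r(\Delta_\phi^{-1}) \quad \text{and} \quad u_l(\rho) = \frac14 l + \frac38 \log l + O_r(\Delta_\phi^{-1}).
\]
\end{proposition}
\begin{proof}
Let $h = \frac{1-r}{2}$. The coefficients of $u_l$ are nonnegative, so
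\[
h |u_l'(\rho)| + \frac{h^2}{2} |u_l''(\rho)| \leq h u_l'(r) + \frac{h^2}{2} u_l''(r) \leq u_l(r+h) - u_l(r),
\]
which is $O_r(\Delta_\phi^{-1})$ by Proposition~\ref{prop:values}. In particular $u_l(\rho) = u_l(r) + O_r(\Delta_\phi^{-1})$, and the same proposition gives the second claim.
\end{proof}

We now pass to a dataset.

\begin{definition}[Limiting NTK matrix and dataset parameters]\label{def:data}~\\
Let $x_1,\dots,x_n \in \R^{m_0}$ with $n \geq 2$ have no parallel pairs, meaning that they are nonzero and their cosines $\rho_{ij}$ satisfy $r = \max_{i \neq j} |\rho_{ij}| < 1$. Let $\underline{\tau}$ and $\overline{\tau}$ be the smallest and the largest of the norms $\Vert x_i \Vert$, and let
\[
K = \left[ \tfrac1n K(x_i,x_j) \right]_{i,j=1}^n, \qquad U = \left[ u_l(\rho_{ij}) \right]_{i,j=1}^n.
\]
The inverse cosine distance matrix $\mathbf{W}$ has zero diagonal and entries $w_{ij} = (\frac{1-\rho_{ij}}{2})^{-1/2}$ for $i \neq j$. Denote the mean of these entries by $W$, so that $1 < W \leq (\frac{1-r}{2})^{-1/2}$, and set
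\[
B = \mathbf{W} - W(J_n - \Id_n), \qquad s = \min\left\{ n, 1 + \Vert B \Vert^2 \right\}.
\]
\end{definition}

The numbers $r$, $W$ and $s$ are determined by $\mathbf{W}$. They do not depend on the depth, the activation or the norms of the inputs.

\begin{proposition}[Rank one approximation]\label{prop:matrix}~\\
The matrix $U$ is positive semidefinite, and $U = (l-\mu)\Id_n + \mu J_n + E$ with
\[
\mu = \frac14 l + \frac38 \log l + O_r(\Delta_\phi^{-1}) \quad \text{and} \quad \Vert E \Vert = O_r(\Delta_\phi^{-1} s).
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:series}, $U$ is a nonnegative combination of entrywise powers of the Gram matrix $[\rho_{ij}]$, so it is positive semidefinite. Let $f(w) = u_l(1-2w^{-2})$ and $\mu = f(W)$. Then $E$ has zero diagonal and $E_{ij} = f(w_{ij}) - f(W)$ for $i \neq j$. Between the smallest and the largest $w_{ij}$ we have $w > 1$ and $|1-2w^{-2}| \leq r$. Proposition~\ref{prop:derivatives} therefore gives the estimate for $\mu$ and, by the chain rule, $|f'| + |f''| = O_r(\Delta_\phi^{-1})$ on this interval.

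Each entry of $E$ is thus $O_r(\Delta_\phi^{-1})$, so $\Vert E \Vert = O_r(\Delta_\phi^{-1} n)$. By Taylor's theorem, we also have $E = f'(W) B + R$ with $R_{ij} = O_r(\Delta_\phi^{-1} B_{ij}^2)$. Since $\sum_j B_{ij}^2 \leq \Vert B \Vert^2$ for every $i$, bounding $\Vert R \Vert$ by row sums gives $\Vert E \Vert = O_r(\Delta_\phi^{-1}(1 + \Vert B \Vert^2))$.
\end{proof}

It remains to read off the eigenvalues.

\begin{theorem}[The spectrum of $K$ at the EOC]\label{thm:spectrum}~\\
In the setting of Definition~\ref{def:data}, let
\begin{gather*}
\xi = \frac38 \left( \Delta_\phi^{-1} \frac{\pi}{2} W + \log\left( \Delta_\phi^{-1} \frac{3\pi}{4} W + l - 1 \right) - 1 \right), \\
\Lambda_1 = \left( 1 + \frac3n \right) \frac14 l + \left( 1 - \frac1n \right) \xi, \qquad
\Lambda_2 = \frac1n \left( \frac34 l - \xi \right).
\end{gather*}
There is a constant $C$ depending only on $r$ such that for every $l \geq 1$,
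\begin{gather}
\underline{\tau}^2 \left( \Lambda_1 - \frac{C}{\Delta_\phi} \right) \leq \lambda_{m_l}(K) = \lambda_1(K) \leq \overline{\tau}^2 \left( \Lambda_1 + \frac{C}{\Delta_\phi} \right), \label{eq:top} \\
\underline{\tau}^2 \left( \Lambda_2 - \frac{Cs}{\Delta_\phi n} \right) \leq \lambda_{n m_l}(K) \leq \lambda_{m_l+1}(K) \leq \overline{\tau}^2 \left( \Lambda_2 + \frac{Cs}{\Delta_\phi n} \right). \label{eq:bulk}
\end{gather}
For $l \geq C s \Delta_\phi^{-1}$, the matrix $K$ is positive definite, and with $\kappa_* = 1 + \frac13 n + \frac{16}{9} n \frac{\xi}{l - \frac43 \xi}$ we have
\begin{equation}\label{eq:kappa}
\frac{\underline{\tau}^2}{\overline{\tau}^2} \left( \kappa_* - \frac{Csn}{\Delta_\phi l} \right) \leq \kappa(K) \leq \frac{\overline{\tau}^2}{\underline{\tau}^2} \left( \kappa_* + \frac{Csn}{\Delta_\phi l} \right).
\end{equation}
\end{theorem}
\begin{proof}
We have $\xi > 0$. Since $l \leq T + l - 1 \leq Tl$ for $T \geq 1$, we also have $\xi = \frac38 \log l + O_r(\Delta_\phi^{-1})$, so $\mu = \frac14 l + \xi + O_r(\Delta_\phi^{-1})$ in Proposition~\ref{prop:matrix}. We claim that
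\begin{equation}\label{eq:U}
\lambda_1(U) = n\Lambda_1 + O_r(\Delta_\phi^{-1} n), \qquad \lambda_i(U) = n\Lambda_2 + O_r(\Delta_\phi^{-1} s) \quad \text{for } i \geq 2.
\end{equation}
If $\mu \geq 0$, the largest eigenvalue of $(l-\mu)\Id_n + \mu J_n$ is $l + (n-1)\mu$ and the others equal $l - \mu$, so \eqref{eq:U} follows from Weyl's inequality and $1 \leq s \leq n$. If $\mu < 0$, then $l$, $\xi$ and $\mu$ are all $O_r(\Delta_\phi^{-1})$, and $0 \leq \lambda_i(U) \leq l - \mu + \Vert E \Vert = O_r(\Delta_\phi^{-1} s)$ for every $i$. In this case every term in \eqref{eq:U} is absorbed by the error.

By Proposition~\ref{prop:series}, $K = (\frac1n DUD) \boxtimes \Id_{m_l}$, where $D$ is diagonal with entries $\Vert x_i \Vert$. The Kronecker factor multiplies all multiplicities by $m_l$, so \eqref{eq:scaling} and \eqref{eq:U} give \eqref{eq:top} and \eqref{eq:bulk}.

Now let $l \geq C s \Delta_\phi^{-1}$. As $\xi \leq \frac38 l + O_r(\Delta_\phi^{-1})$, taking $C$ large enough makes both $n\Lambda_2$ and $\lambda_n(U)$ at least $\frac14 l$. In particular $\xi \leq \frac12 l$, so $0 < \Lambda_1 \leq l$. Direct computation gives $\kappa_* = \Lambda_1/\Lambda_2 \leq 4n$, and \eqref{eq:U} yields
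\[
\kappa(U) - \kappa_* = \frac{(\lambda_1(U) - n\Lambda_1) - \kappa_* (\lambda_n(U) - n\Lambda_2)}{\lambda_n(U)} = O_r\left( \frac{sn}{\Delta_\phi l} \right).
\]
By \eqref{eq:scaling}, the ratio $\kappa(K)/\kappa(U)$ lies between $\underline{\tau}^2/\overline{\tau}^2$ and $\overline{\tau}^2/\underline{\tau}^2$, which proves \eqref{eq:kappa}.
\end{proof}

\begin{remark}[Recovering the original statement]~\\
Theorem~18 of \citet{TGS2025} has the same main terms, for some $W > 1$ bounded in terms of $\mathbf{W}$, and its implicit constants depend on the dataset through $\mathbf{W}$. Under this convention $C$ and $s$ are constants. Omitting the factors involving $\underline{\tau}$ and $\overline{\tau}$, which are no larger here than there, the errors compare as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
 & \text{original} & \text{Theorem~\ref{thm:spectrum}} \\ \hline
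\lambda_1,\ \lambda_{m_l} & \Delta_\phi^{-1} + \Delta_\phi^{-2} l^{-1} + n^{-2} l & \Delta_\phi^{-1} \\
\lambda_{m_l+1},\ \lambda_{n m_l} & \Delta_\phi^{-1} n^{-1} + \Delta_\phi^{-2} l^{-1} + n^{-2} l & \Delta_\phi^{-1} n^{-1} \\
\kappa & 1 + \Delta_\phi^{-1} n l^{-1} + \Delta_\phi^{-2} n^2 l^{-2} & \Delta_\phi^{-1} n l^{-1}
\end{array}
\]
All of the original inequalities follow.

Treating $s$ as a constant hides no additional dependence on $n$. The original constants are inherited from Proposition~17 of that paper, which at the first layer counts $\Vert B_v \Vert$ as $O(1)$, where $B_v = \mathbf{W} - v(J_n - \Id_n)$ for a suitable $v$. For any $v$, we have $\Vert B - B_v \Vert = (n-1)|W-v| = \frac1n |\langle \one_n, B_v \one_n \rangle| \leq \Vert B_v \Vert$, so $s \leq 1 + 4\Vert B_v \Vert^2$.

The depth threshold for \eqref{eq:kappa} is also implicit in the original, whose $O(\cdot)$ notation is asymptotic and whose proof needs the lower bound on the smallest eigenvalue to be of order $l/n$. Some threshold is unavoidable: $K$ is singular for $l = 1$ and $n > m_0$, and $\kappa_*$ has a pole at $l = \frac43 \xi$, a depth of order $\Delta_\phi^{-1}$.
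\end{remark}

\begin{remark}[The factor $s$ cannot be dropped]~\\
Neither \eqref{eq:bulk} without $s$ nor its original version holds with constants depending on $r$ alone. Take $\Delta_\phi = 1$. Since $\sum_k t_k^{-1} = \infty$, \eqref{eq:contraction} gives $\limsup_k |e_k| \leq M = O(1)$. As $t_1 \to \infty$ when $\rho \to 1$, \eqref{eq:t} then lets us fix $r < 1$ with $u_l(r) - u_l(0) \geq 2$ for all large $l$. Consider two groups of $\frac{n}{2}$ unit vectors, with cosine $r$ within each group and $0$ between the groups. Two eigenvalues of $U$ are $l - u_l(r) + \frac{n}{2}(u_l(r) \pm u_l(0))$. For even $n = l \to \infty$ this gives $\lambda_{m_l+1}(K) \geq \frac74 - o(1)$, whereas $\Lambda_2 \leq \frac34$ and both errors in the second row of the table tend to $0$.
\end{remark}

\begin{remark}[Convergence of the condition number]~\\
For a fixed dataset with $\underline{\tau} = \overline{\tau}$, \eqref{eq:kappa} shows that $\kappa(K) \to 1 + \frac13 n$ as $l \to \infty$, with $\kappa(K) - 1 - \frac13 n$ asymptotic to $\frac23 n l^{-1} \log l$. The limit agrees with \citet{Xiao2020} and with the experiment of \citet{TGS2025}. It could not be read off from the original bound, whose error does not vanish with depth.
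\end{remark}

\section{Limitations and Future Directions}\label{limitations}

The proof is short partly because it determines $u_l$ only up to order $\Delta_\phi^{-1}$. This is all that the theorem requires, and we do not reprove the finer entrywise approximation in \citet[Proposition~14]{TGS2025}. As in the original statement, the term $\Delta_\phi^{-1} W$ in $\xi$ is of the same order as the error. The guarantees thus improve as $\Delta_\phi$ grows, but they do not order the exact condition numbers of two activations at a given depth. We have also not optimized the dependence on $r$ and $s$, which matters for nearly parallel or strongly clustered data. Finally, Propositions~\ref{prop:derivatives} and~\ref{prop:matrix} rest only on nonnegative coefficients and on an estimate of the kernel at two cosines. For other activations or architectures whose NTK is a dot product kernel on the sphere, this suggests looking for an analogue of Proposition~\ref{prop:values} alone.

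\end{document}
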